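# Singular Port-Hamiltonian Systems Through One Scalar Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg, Hassan, and Wu recently studied port-Hamiltonian systems whose input gain is singular on an ellipsoid. We derive their dissipation and convergence results from one scalar identity, using the chain rule and monotonicity. Off the ellipsoid, a single division gives the dissipation equalities of both regularized systems. With uniformly positive damping and a static passive load, every nonzero trajectory approaches the ellipsoid exponentially. The singular system reaches it in finite time if the input matrix is invertible and the load is uniformly strictly passive. One quantitative claim cannot be recovered in full: we show that the original reaching-time bound fails for some elongated ellipsoids, and we prove a corrected bound.

## I. Introduction

Motivated by the inverter controller of Kong *et al.* [2], Sandberg, Hassan, and Wu [1] introduced systems that satisfy a passivity inequality off an ellipsoid $\mathcal S$, but can deliver power indefinitely on it. Their two theorems give storage functions for two regularizations of the singular gain. Their three propositions establish convergence to $\mathcal S$ and describe the motion there.

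The proofs in [1], which are the only ones we know, treat each system separately. For each regularization, the derivative of the original Hamiltonian is computed in a boundary layer and rescaled, and the resulting storage function is matched to the one outside the layer. The stability analysis uses an instability theorem, Nagumo's theorem, LaSalle's theorem, and a convex combination of one-sided vector fields. All of this can be replaced by the scalar equation for the function $\sigma$ that defines $\mathcal S$.

The ingredients are classical. Dividing by the coefficient of the supply rate is the idea used in [1]; here it is done once, in the equation for $\sigma$. This amounts to solving the Hill–Moylan condition linking storage gradient, input matrix, and output [3]. Hamiltonians that depend on a level-set function, and the Lyapunov function $\sigma^2/2$, appear in the pumping-and-damping designs of Yi *et al.* [4]. We find the sliding motion by Utkin's equivalent-control argument [5], and the reaching time from a uniform decay rate, as in [1]. For cyclo-passivity, see [6].

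This note makes three contributions:

1. *Stability:* One differential inequality covers the open loop and static passive loads, for all three gains, and gives an exponential rate. It replaces the proofs of [1, Props. 1–3], except for the constant discussed in item 3.
2. *Dissipation:* One division proves [1, Thms. 1 and 2] in full, with the same storage functions and dissipation rates, and with no matching step.
3. *Reaching time:* The constant in [1, Prop. 3(i)] is incorrect in general. We give a counterexample and a valid bound, which implies the original one when the initial state is outside $\mathcal S$ or $\mathcal S$ is a sphere.

Section II derives the identity. Sections III and IV apply it to stability and to the regularizations. Section V contains two examples, and Section VI concludes. No result of [1] is used in the proofs.

*Notation:* The Euclidean norm is $\|\cdot\|$. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$, and $A\succeq B$ means that $A-B$ is positive semidefinite. Relations involving time derivatives hold for almost every $t$.

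## II. Singular Port-Hamiltonian Systems

### A. A Common Form for the Three Systems

Fix a symmetric positive definite $Q\in\mathbb R^{n\times n}$, and put

$$
v=x^\top Qx,\qquad \sigma=\tfrac12(v-1),\qquad H=\tfrac12\sigma^2,\qquad \mathcal S=\{x:\sigma=0\}.
$$

We consider the systems

$$
\dot x=[\bar J(x,t)-\sigma R(x,t)]Qx+\gamma\,\bar B(x)u,\qquad y=\bar B(x)^\top Qx. \tag{1}
$$

Here $\bar J=-\bar J^\top$, and $R=R^\top\succeq\epsilon_1I$ for a constant $\epsilon_1>0$. The matrices $\bar J$, $R$, $\bar B$ are continuous, and $u$ is locally integrable. (Continuity of $R$ is implicit in [1], where the dissipation rates are asserted to be continuous.)

Off $\mathcal S$, the scalar gain is

$$
\gamma=\sigma/w(\sigma),
$$

where the *weight* $w$ is even, and is continuous and positive on $\mathbb R\setminus\{0\}$. For a fixed $M>0$, the singular, saturated, and linear boundary layer systems of [1] correspond to

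$$
w_{\rm sing}(s)=s^2,\qquad w_{\rm sat}(s)=\max\{s^2,|s|/M\},\qquad w_{\rm lin}(s)=\max\{s^2,1/M^2\}. \tag{2}
$$

Indeed, all three give $\gamma=1/\sigma$ outside the layer $\mathcal M=\{x:|\sigma|\le1/M\}$. In $\mathcal M\setminus\mathcal S$, they give $1/\sigma$, $M\operatorname{sign}\sigma$, and $M^2\sigma$, respectively.

A *trajectory* is a locally absolutely continuous function that satisfies (1) almost everywhere. On $\mathcal S$, the gain $\gamma$ may take any real value, as in [1, Remark 1]. This includes the Filippov values $[-M,M]$ of the saturated gain and the value $0$ of the linear one. As in [1], trajectories are assumed to exist for all $t\ge0$. Uniqueness is not needed.

### B. The Scalar Identity

Let $\rho=x^\top QR(x,t)Qx\ge0$. Since $\dot\sigma=x^\top Q\dot x$ and $x^\top Q\bar JQx=0$, every trajectory satisfies

$$
\boxed{\ \dot\sigma=-\sigma\rho+\gamma\,y^\top u.\ } \tag{3}
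$$

Section III multiplies (3) by $\sigma$, and Section IV divides it by $\gamma$.

## III. Stability Under Static Feedback

Connect (1) to the load

$$
u=-K(y)y,\qquad K(y)=K(y)^\top\succeq0, \tag{4}
$$

with $K$ continuous. The choice $K=0$ gives the uncontrolled system.

**Proposition 1.** *Consider (1) and (4) with any weight. Let $x(0)\ne0$ and $v_*=\min\{1,v(0)\}$.*

*(i) The function $v(t)$ moves monotonically toward $1$, and*

$$
|\sigma(t)|\le|\sigma(0)|e^{-\alpha t},\qquad \alpha=\epsilon_1\lambda_{\min}(Q)\,v_*>0 .
$$

*In particular, $x(t)$ converges to $\mathcal S$, and the equilibrium $x=0$ is repelling.*

*(ii) The set $\mathcal S$ is forward invariant. The trajectories in $\mathcal S$ are exactly the solutions of $\dot x=\bar J(x,t)Qx$ that start there.*

*(iii) Suppose that $w=w_{\rm sing}$, that $\bar B$ is constant and invertible, and that $K\succeq\kappa_1I$ with $\kappa_1>0$. Put $\mu=\lambda_{\min}(Q\bar B\bar B^\top Q)$ and $\eta(l)=\kappa_1\mu l^2$. Then $x(t)$ reaches $\mathcal S$ at a time*

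$$
t_{\rm conv}\le\frac{H(x(0))}{\eta(\ell)},\qquad \ell^2=\frac{v_*}{\lambda_{\max}(Q)}, \tag{5}
$$

*and then slides on $\mathcal S$ as in (ii).*

*Proof.* The product $\sigma\gamma$ equals $\sigma^2/w(\sigma)>0$ off $\mathcal S$ and vanishes on $\mathcal S$. Multiplying (3) by $\sigma$ therefore gives

$$
\dot H=-2\rho H-\sigma\gamma\,y^\top Ky\le-2\rho H. \tag{6}
$$

(i): By (6), $|\sigma|$ is nonincreasing, so $\sigma$ stays at zero once it gets there and cannot change sign. Hence $v=1+2\sigma$ moves monotonically toward $1$, and $v\ge v_*$. It follows that $\rho\ge\epsilon_1\lambda_{\min}(Q)v\ge\alpha$, and (6) gives $H(t)\le H(0)e^{-2\alpha t}$. Since $x/\sqrt v\in\mathcal S$ and $v\to1$, the distance from $x$ to $\mathcal S$ tends to zero.

(ii): Invariance was just shown. Along a trajectory in $\mathcal S$, (3) reads $0=\gamma\,y^\top Ky$. As $K\succeq0$, this forces $\gamma Ky=0$, and (1) becomes $\dot x=\bar JQx$. Conversely, a solution of this equation keeps $v$ constant. If it starts in the compact set $\mathcal S$, it extends to all $t\geq0$ and is a trajectory with $\gamma=0$.

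(iii): Off $\mathcal S$ we have $\sigma\gamma=1$, so (6) gives

$$
\dot H\le-\kappa_1\|y\|^2\le-\kappa_1\mu\|x\|^2\le-\frac{\kappa_1\mu\,v}{\lambda_{\max}(Q)}\le-\eta(\ell). \tag{7}
$$

Since $H\ge0$, this cannot continue beyond the time in (5). ∎

Parts (i) and (ii) contain [1, Props. 1 and 2], and they apply directly to time-varying $\bar J$ and $R$. Parts (ii) and (iii) give the finite-time convergence and the sliding mode of [1, Prop. 3]. In the setting of (iii), the load receives power $y^\top Ky\ge\kappa_1\mu/\lambda_{\max}(Q)$ for all $t\ge t_{\rm conv}$. The singular system is therefore not passive.

**Remark 1.** The bound stated in [1, Prop. 3(i)] is

$$
t_{\rm conv}\le H(x(0))/\eta(l)\qquad\text{whenever }\|x(0)\|\ge l,\quad 0<l<\lambda_{\max}(Q)^{-1/2}. \tag{8}
$$

If $v(0)\ge l^2\lambda_{\max}(Q)$, then $\ell\ge l$, and (8) follows from (5). This covers every initial state outside the ellipsoid, and every case of (8) when $Q$ is a multiple of $I$.

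In general, $\ell^2\ge l^2\lambda_{\min}(Q)/\lambda_{\max}(Q)$, so (8) holds after its right side is multiplied by $\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The argument in [1] needs $\|x(t)\|\ge l$ at all times, but $\|x\|$ can decrease while $v$ increases. Example 1 shows that (8) itself can fail.

## IV. Regularizing the Singularity

Let $u$ be arbitrary again. Off $\mathcal S$, dividing (3) by $\gamma=\sigma/w(\sigma)$ gives

$$
\frac{w(\sigma)}{\sigma}\,\dot\sigma=-w(\sigma)\rho+y^\top u. \tag{9}
$$

The left side is the time derivative of

$$
H_w=c+\int_{1/M}^{|\sigma|}\frac{w(s)}{s}\,ds \tag{10}
$$

for any constant $c$. Thus $H_w$ is a storage function with dissipation rate $w(\sigma)\rho$. It is continuously differentiable off $\mathcal S$, including across $\partial\mathcal M$, because the integrand is continuous.

It remains to evaluate (10). For $w_{\rm sat}$ with $c=1/M^2$, and for $w_{\rm lin}$ with $c=-\ln(2M^2)/(2M^2)$, we obtain

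$$
H_{\rm sat}=\begin{cases}H+\dfrac1{2M^2},&x\notin\mathcal M,\\[2mm] \dfrac{|\sigma|}{M},&x\in\mathcal M,\end{cases}
\qquad
H_{\rm lin}=\begin{cases}H-\dfrac{1+\ln(2M^2)}{2M^2},&x\notin\mathcal M,\\[2mm] \dfrac{\ln H}{2M^2},&x\in\mathcal M\setminus\mathcal S.\end{cases}
$$

These are the storage functions of [1], and we have arrived at both theorems of that paper.

**Theorem 1.** *Consider (1) with the weight $w_\star$, where $\star\in\{{\rm sat},{\rm lin}\}$. While $x(t)\notin\mathcal S$,*

$$
\dot H_\star=-d_\star+y^\top u\le y^\top u, \tag{11}
$$

*with the continuous, nonnegative dissipation rates*

$$
d_{\rm sat}=\max\{\sigma^2,|\sigma|/M\}\,x^\top QRQx,\qquad d_{\rm lin}=\max\{\sigma^2,1/M^2\}\,x^\top QRQx .
$$

*The function $H_{\rm sat}$ is nonnegative, while $H_{\rm lin}\to-\infty$ as $x\to\mathcal S$. The linear boundary layer system is cyclo-passive on $\mathbb R^n\setminus\mathcal S$: its trajectories cannot leave this set, and every closed trajectory in it satisfies $\oint y^\top u\,dt\ge0$.*

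*Proof.* Equation (11) is (9). The properties of $d_\star$ and $H_\star$ are visible in their formulas. Integrating (11) around a closed trajectory gives $\oint y^\top u\,dt=\oint d_{\rm lin}\,dt\ge0$.

Finally, suppose that a trajectory of the linear boundary layer system first meets $\mathcal S$ at a time $T>0$. Since $w_{\rm lin}\ge1/M^2$, equation (9) gives

$$
\frac{d}{dt}\ln|\sigma|\ge-\rho-M^2|y^\top u|\qquad\text{on }[0,T).
$$

The right side is integrable on $[0,T]$, so $\ln|\sigma|$ is bounded below. This contradicts $\sigma(T)=0$. ∎

**Remark 2.** Let $\bar B$, $K$, and $x(0)$ be as in Proposition 1(iii). Off $\mathcal S$, (11) gives $\dot H_{\rm sat}\le-\kappa_1\|y\|^2\le-\eta(\ell)$, so the saturated system reaches $\mathcal S$ by the time $H_{\rm sat}(x(0))/\eta(\ell)$. The linear boundary layer system, started off $\mathcal S$, converges exponentially but never arrives.

## V. Examples

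The following examples show that the changed constant in (5) and the exclusion of $\mathcal S$ in Theorem 1 cannot simply be dropped. Write $E=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$.

**Example 1 (Failure of the bound (8)).** Let $q>1$ and $l=(2q)^{-1/2}$. Consider the singular system with

$$
Q=\operatorname{diag}(1,q),\quad \bar B=Q^{-1},\quad R=\frac1qQ^{-1},\quad \bar J=\frac{12x_1}{l\sqrt q}E,\quad K=I,\quad x(0)=(l,0)^\top .
$$

All hypotheses of [1, Prop. 3] hold with $\kappa_1=1/2$. Since $\mu=1$ and $H(x(0))<1/8$, the right side of (8) is less than $q/2$.

The coordinates $z=Q^{1/2}x$ satisfy

$$
\dot z=\frac{12z_1}{l}Ez-\frac\sigma qz-\frac1\sigma Q^{-1}z .
$$

Writing $z=\sqrt v\,(\cos\phi,\sin\phi)^\top$, we get

$$
\dot\phi=\Big(\frac{12\sqrt v}{l}+\frac{(1-1/q)\sin\phi}{\sigma}\Big)\cos\phi,\qquad
\frac{d}{dt}\ln v=-\frac{2\sigma}{q}-\frac2\sigma\Big(\cos^2\phi+\frac{\sin^2\phi}{q}\Big).
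$$

Let $T<t_{\rm conv}$ be the first time at which $v=1/2$. By Proposition 1(i), on $[0,T]$ we have $\sqrt v\ge l$ and $-1/2\le\sigma\le-1/4$. The vector field is smooth in this region and the line $z_1=0$ is invariant, so $\cos\phi>0$. Hence $\dot\phi\ge8\cos\phi$, and

$$
\frac{d}{dt}\ln v\le\frac9q+8\cos^2\phi\le\frac9q+\frac{d}{dt}\sin\phi .
$$

Integrating over $[0,T]$ gives $\ln q\le9T/q+1$, and so

$$
t_{\rm conv}>\frac q9(\ln q-1).
$$

For $q=1000$, the reaching time exceeds $656$, whereas (8) asserts that it is below $500$. The ratio is unbounded as $q\to\infty$, so no universal constant factor repairs (8). ∎

**Example 2 (A cycle on $\mathcal S$).** Take $Q=R=\bar B=I$, $\bar J=E$, and $u=-y$. For each weight in (2), $x(t)=(\cos t,\sin t)^\top$ is a closed trajectory, and $\oint y^\top u\,dt=-2\pi$. Thus cyclo-passivity does not extend to all of $\mathbb R^n$. The exclusion of $\mathcal S$, which also appears in [1, Thm. 2], is necessary. ∎

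## VI. Conclusions

The identity (3) accounts for both the stability and the energy balance of the systems in [1]. Multiplied by $\sigma$, it gives convergence under static passive loads. Divided by the gain, it gives the storage functions off $\mathcal S$. Both theorems and all three propositions of [1] follow, apart from the reaching-time constant, which is false in general and is replaced by (5). Dynamic loads are not covered, since $y^\top u$ may then change sign and (6) is no longer available.
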